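\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb, amsfonts, amsthm, amsmath}
\usepackage{enumerate}
\usepackage[english]{babel}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\left\{#1\right\}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dv}{div}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\rad}{\mathrm{rad}}

\title{Comparison of containment probabilities under an averaged
  dominance assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

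\begin{abstract}
  The comparison theorem of Pham, Mallein and Slotine orders the
  probabilities that two stochastic systems stay in a ball, provided
  that on every sphere the largest radial drift of the first system is
  at most the smallest radial drift of the second. We show that these
  extremes can be replaced by weighted averages over the sphere. The
  systems have $C^3$ drifts and additive isotropic noise, and start at
  the center of the ball. The conclusion is still a coupling with
  almost surely ordered norms, so it holds for all time horizons. In
  dimension $d\geq2$, the averages lie strictly between the extremes
  whenever the radial drift depends on the direction, and they differ
  from the plain spherical mean by an explicitly bounded error. For
  gradient drifts, the constant that defines the weights cannot be
  reduced by any dimension-free factor. In small balls around a common
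  equilibrium, again for $d\geq2$, a strict inequality between the
  traces of the Jacobians is sufficient for comparison, and the weak
  inequality is necessary. In dimension one, we obtain a gain under a
  sign condition.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ solve the Stochastic Differential Equations (SDEs) in
$\R^d$
\[
  dX_t=f(t,X_t)dt+dB_t,\qquad dY_t=g(t,Y_t)dt+dB'_t,\qquad X_0=Y_0=0.
\]
(A constant scalar noise intensity is removed by scaling.) The
\emph{containment} probability of $X$, for radius $R$ and horizon $T$,
is $\P(\sup_{t\leq T}\|X_t\|\leq R)$, and its complement is the
\emph{exit} probability. These are the relevant quantities when a
model or a controller can be trusted only in a bounded
region~\cite{kushner,yan}. They can seldom be computed, so one looks
for a simpler system $Y$ such that
\begin{equation}
  \label{eq:comp}
  \forall R\in(0,K],\ \forall T\geq0,\quad
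  \P(\sup_{t\leq T}\|X_t\|\leq R)\geq\P(\sup_{t\leq T}\|Y_t\|\leq R).
\end{equation}

Write $f_\rad(t,r,\theta):=f(t,r\theta)\cdot\theta$ for the radial
drift in the unit direction $\theta$. For continuous autonomous
drifts, Pham, Mallein and Slotine~\cite{pms} obtain~\eqref{eq:comp},
together with a coupling in which $\|X_t\|\leq\|Y_t\|$, under the
symmetric dominance assumption
\begin{equation}
  \label{eq:sym}
  \max_\theta f_\rad(t,r,\theta)\leq\min_\theta g_\rad(t,r,\theta).
\end{equation}
This assumption treats $X$ as if it always pointed in its worst
direction. The noise, however, keeps spreading the direction of $X$
over the sphere.

In this paper, we turn that observation into an exact inequality. To a
$C^3$ drift $f$ we attach two functions $f^-\leq f^+$, the extremes of
an explicit family of \emph{averages} of $f_\rad$. We prove that
\begin{equation}
  \label{eq:avg}
  f^+(t,r)\leq g^-(t,r)\qquad\text{for all }t\geq0,\ 0<r\leq K,
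\end{equation}
implies both~\eqref{eq:comp} and the existence of an ordered
coupling. Assumption~\eqref{eq:sym} always implies~\eqref{eq:avg}. In
dimension $d\geq2$ we also show the following.
\begin{itemize}
\item One has $\min f_\rad<f^-\leq f^+<\max f_\rad$ on every sphere on
  which $f_\rad$ is not constant (Theorem~\ref{thm:dimd}). The
  distance from $f^\pm$ to the spherical mean has an explicit bound
  (Corollary~\ref{cor:mean}).
\item For gradient drifts, the result becomes false in high dimension
  if the constant that defines $f^\pm$ is multiplied by any fixed
  factor smaller than one (Proposition~\ref{prop:sharp}).
\item For autonomous drifts vanishing at the origin,
  \eqref{eq:comp} holds for small $K$ if $\dv f(0)<\dv g(0)$, and only
  if $\dv f(0)\leq\dv g(0)$ (Proposition~\ref{prop:local}). By
  contrast, \eqref{eq:sym} forces every eigenvalue of the symmetrized
  Jacobian of $f$ at $0$ to be at most every eigenvalue of that of $g$.
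\end{itemize}

Section~\ref{sec:context} reviews earlier work and explains the idea.
Section~\ref{sec:main} proves the comparison theorems, for $d=1$ and
then for $d\geq2$, and Section~\ref{sec:tight} studies their
tightness. Section~\ref{sec:contraction} applies them to contracting
systems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Theoretical and practical contexts}
\label{sec:context}

\subsection{Looseness of worst-direction estimates}

Comparing a multi-dimensional diffusion with a one-dimensional one,
through the extremes of its coefficients on level sets, goes back to
Ikeda and Watanabe~\cite{iw}. For balls and unit noise, their
hypothesis amounts to~\eqref{eq:sym}. More recently, Liu, Jafarpour
and Chen~\cite{ljc} and Liu, Ma, Yu and Chen~\cite{lmyc} have derived
explicit probabilistic tubes for contracting systems. They allow
state-dependent noise, which we do not. Once the metric is chosen,
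their bounds see the drift only through its contraction rate, which is
again a worst-direction quantity.

To see what is lost, consider a particle in a harmonic trap that is
dragged at speed $\mu$, a situation met in optical
manipulation~\cite{yan}. In the frame of the trap,
\begin{equation}
  \label{eq:trap}
  f(x)=-x+\mu e_1.
\end{equation}
Here $\max_\theta f_\rad=-r+\mu$, so that~\eqref{eq:sym} charges a cost
of first order in $\mu$. Yet the stationary value of $\E\|X_t\|^2$ is
$d/2+\mu^2$, and the true cost is of second order. In high dimension,
our theorem recovers this second-order term with the right coefficient
(Section~\ref{sec:sharp}).

\subsection{Averaging over the direction}

Averages over level sets are known to control other quantities. They
bound the first Dirichlet eigenvalue of a geodesic ball~\cite{gs}, and
they define effective dynamics that approximate a coordinate of a
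reversible diffusion on bounded time intervals~\cite{llo}. Conditioning
on the radial motion is central to the derivation of the
Onsager--Machlup function, which concerns the limit $R\to0$
\cite{tw,ht}. For a constant drift, Rogers and Pitman~\cite{rp} showed
that the norm is exactly a diffusion with an averaged drift; see
also~\cite{gm} for the ordering of exit times of Brownian motions with
drift. We know of no earlier averaged condition that
yields~\eqref{eq:comp} for general nonlinear drifts.

Our starting point is that~\eqref{eq:comp} involves only the law of
$\|X\|$. For an observer who sees $\|X\|$ and nothing else, the radial
drift is the conditional mean of $f_\rad$ given the past of $\|X\|$. We
show that, in dimension $d\geq2$, \emph{no radial history inside the
  ball, however long or atypical, allows this observer to locate the
  direction beyond a fixed precision}.

The tools are borrowed. We use the innovation process~\cite{fkk} and
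the pathwise form of the filtering equation~\cite{clark}. The
separation of the drift into a gradient and a part that does not affect
the norm is close to that of~\cite{tw,ht}. The two-point maximum
principle of Lemma~\ref{lem:lip} is the analytic form of reflection
coupling~\cite{lr,ac}, which is known to give time-uniform Lipschitz
bounds for Hamilton--Jacobi--Bellman equations~\cite{conforti}.

\section{Comparison Theorem under averaged dominance assumption}
\label{sec:main}

\subsection{Averaged radial drifts and coupling}

Fix $K>0$. All processes start at $0$. Let $\Sp$ be the unit sphere of
$\R^d$, so that $\Sp=\{-1,1\}$ if $d=1$, and let $d\theta$ be its
uniform probability measure. We call a drift \emph{smooth} if it is
$C^3$ in $(t,x)$, with bounded derivatives of orders $0$ to $3$, on
$[0,\infty)$ times a neighborhood of the closed ball of radius $K$.
Every autonomous $C^3$ drift is smooth. Values outside the ball play no
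role, so we cut the drift off and assume that it is globally $C^3$ and
vanishes outside a larger ball.

Write $X\preceq Y$ if $X$ and $Y$ can be realized on one probability
space so that, almost surely,
\[
  \|X_t\|\leq\|Y_t\|\quad\text{for all }t\leq\inf\{s:\|Y_s\|=K\}.
\]
Equivalently, the norms stopped at $K$ are stochastically ordered for
the pointwise order on continuous paths. This relation is transitive,
by gluing couplings. It is preserved when the stopped norms converge in
law, since the couplings are tight and the order is closed. It
implies~\eqref{eq:comp}; for $R=K$, note that
$\P(\sup_{t\leq T}\|Y_t\|=K)=0$ by Girsanov's theorem.

For a bounded, uniformly continuous function $a$ on
$[0,\infty)\times[0,K]$, extended by $a(t,r):=a(t,K)$ for $r>K$, let
$Z^a$ be the weak solution of
\[
  dZ_t=a(t,\|Z_t\|)\frac{Z_t}{\|Z_t\|}\ind{Z_t\neq0}dt+dB_t.
\]
The letter $a$ always denotes such a function.

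Given a smooth drift $f$, set
\begin{gather*}
  F(t,x):=\int_0^1f(t,sx)\cdot x\,ds,\qquad v:=f-\nabla F,\\
  U:=\partial_tF+\tfrac12(\|f\|^2-\|v\|^2)+\tfrac12\dv(f+v).
\end{gather*}
Since $F(t,r\theta)=\int_0^rf_\rad(t,u,\theta)du$, the field $v$ is
tangent to spheres: $x\cdot v(t,x)=0$. It vanishes at $x=0$, and it
vanishes in the whole ball if $f$ is a gradient there. Let $\P_b$
denote the law of the solution with drift $b$. Girsanov's theorem and
It\^o's formula give, for paths on $[0,t]$,
\begin{equation}
  \label{eq:girsanov}
  \frac{d\P_f}{d\P_v}=\exp\Big(F(t,X_t)-\int_0^tW(s,X_s)ds\Big),
\end{equation}
where
$W:=\partial_tF+v\cdot\nabla F+\frac12\Delta F+\frac12\|\nabla F\|^2
=U-\dv v$. Thanks to the cutoff, $F$, $v$ and $W$ are bounded.

For a continuous function $h$ on $\Sp$, define the probability measure
\[
  \pi^h_{t,r}(d\theta):=
  \frac{e^{F(t,r\theta)+h(\theta)}d\theta}
  {\int e^{F(t,r\xi)+h(\xi)}d\xi}.
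\]
In each dimension we shall specify a class $\mathcal H_f$ of such
functions, and put
\begin{equation}
  \label{eq:fpm}
  f^+(t,r):=\sup_{h\in\mathcal H_f}\int f_\rad(t,r,\cdot)\,d\pi^h_{t,r},
  \quad
  f^-(t,r):=\inf_{h\in\mathcal H_f}\int f_\rad(t,r,\cdot)\,d\pi^h_{t,r}.
\end{equation}
These functions lie between $\min_\theta f_\rad$ and
$\max_\theta f_\rad$. They are Lipschitz in $(t,r)$, because the
integrals in~\eqref{eq:fpm} have derivatives bounded uniformly in $h$.

Finally, write $r_t:=\|X_t\|$ and $\Theta_t:=X_t/r_t$. Let
$\mathcal R_t$ be generated by $(r_s)_{s\leq t}$, let $\tau$ be the
hitting time of $K$ by $r$, and define the observed radial drift
\[
  \hat f_t:=\E[f(t,X_t)\cdot\Theta_t\mid\mathcal R_t].
\]
In~\cite{pms}, the two systems share their radial noise. In the next
Lemma, they share instead the noise that the observer attributes to
them.

\begin{lemma}
  \label{lem:coupling}
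  Let $f$ be bounded and measurable. If, for every $t>0$, one has
  $\hat f_t\leq a(t,r_t)$ almost surely on $\{t<\tau\}$, then
  $X\preceq Z^a$. If the reverse inequality holds, then
  $Z^a\preceq X$.
\end{lemma}

\begin{proof}
  By the formulas of It\^o and Tanaka,
  \[
    r_t=\beta_t+\int_0^tf(s,X_s)\cdot\Theta_s\,ds+\ell_t,
  \]
  where $\beta=\int\Theta\cdot dB$ is a Brownian motion. Here
  $\ell_t=\frac{d-1}2\int_0^tds/r_s$ if $d\geq2$, and $\ell$ is the
  local time of $X$ at $0$ if $d=1$. In both cases $\ell$ is adapted to
  the completion of $(\mathcal R_t)$. Take a progressively measurable
  version of $\hat f$ and set
  \[
    \hat\beta_t:=r_t-\ell_t-\int_0^t\hat f_sds
    =\beta_t+\int_0^t\big(f(s,X_s)\cdot\Theta_s-\hat f_s\big)ds.
  \]
  The first expression shows that $\hat\beta$ is adapted to this
  filtration. The second shows that it is a martingale in it, with
  quadratic variation $t$. Hence $\hat\beta$ is a Brownian motion.

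  Likewise, $\rho:=\|Z^a\|$ satisfies
  $\rho_t=\beta'_t+\int_0^ta(s,\rho_s)ds+\ell'_t$ for a Brownian motion
  $\beta'$. Since $\hat\beta$ and $\beta'$ have the same law, we can
  glue the laws of $(X,\hat\beta)$ and $(Z^a,\beta')$ so that
  $\hat\beta=\beta'$. Then, almost surely,
  \[
    r_t-\rho_t=\int_0^t\big(\hat f_s-a(s,\rho_s)\big)ds+\ell_t-\ell'_t,
  \]
  and, by Fubini's theorem, $\hat f_s\leq a(s,r_s)$ for almost every
  $s<\tau$.

  Assume first that $a$ is $C$-Lipschitz in $r$. Suppose that
  $r_{t_1}>\rho_{t_1}$ for some finite $t_1\leq\tau$, and let $t_0$ be
  the last earlier time at which $r=\rho$. On $(t_0,t_1]$ one has
  $r>\rho\geq0$, so $\ell-\ell'$ is nonincreasing there. Thus
  $r_t-\rho_t\leq C\int_{t_0}^t(r_s-\rho_s)ds$ on that interval, and
  Gronwall's lemma gives a contradiction. Therefore $r\leq\rho$ up to
  time $\tau$. In particular $\rho$ reaches $K$ no later than $r$, and
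  $X\preceq Z^a$.

  In general, take bounded Lipschitz functions $a_n\geq a$ converging
  uniformly to $a$. Then $X\preceq Z^{a_n}$. By Girsanov's theorem,
  $Z^{a_n}$ converges to $Z^a$ in total variation on bounded time
  intervals, so $X\preceq Z^a$. The second assertion is proved in the
  same way, using $\rho-r$ and functions $a_n\leq a$.
\end{proof}

\begin{remark}
  Since $\hat f_t$ always lies between the extremes of
  $f_\rad(t,r_t,\cdot)$, Lemma~\ref{lem:coupling} gives $X\preceq Y$
  under~\eqref{eq:sym} for the continuous drifts of~\cite{pms}. For the
  same reason, in the theorems below either drift may be merely
  continuous and autonomous, provided that its maximum or minimum is
  used in place of the averages~\eqref{eq:fpm}.
\end{remark}

\subsection{Comparison Theorem in dimension $d=1$}

Here $v=0$ and $W=U=\partial_tF+\frac12(f^2+\partial_xf)$. Let
$\mathcal C_f$ be the convex cone generated by the numbers
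\[
  U(t,-r)-U(t,r),\qquad t\geq0,\ 0\leq r\leq K.
\]
It is one of $\{0\}$, $[0,\infty)$, $(-\infty,0]$ and $\R$. We take
$\mathcal H_f:=\{h:h(1)-h(-1)\in\mathcal C_f\}$. If $f_o$ and $f_e$
are the odd and even parts of $f$ in $x$, then $f^+$ and $f^-$ are the
supremum and the infimum, over $u\in\mathcal C_f$, of
\[
  f_o(t,r)+f_e(t,r)\tanh\Big(u+\int_0^rf_e(t,s)ds\Big).
\]

\begin{theorem}[Comparison Theorem in dimension 1]
  \label{thm:dim1}
  Let $d=1$ and let $f,g$ be smooth. Then $X\preceq Z^a$ if
  $f^+\leq a$, and $Z^a\preceq X$ if $a\leq f^-$. In particular,
  \eqref{eq:avg} implies $X\preceq Y$ and~\eqref{eq:comp}.
\end{theorem}

\begin{proof}
  Fix $t>0$ and let $\zeta$ be the last zero of $X$ before $t$. Under
  the Wiener measure $\P_0$, the sign $\Theta_t$ is uniform, and
  independent of the pair formed by $(r_s)_{s\leq t}$ and the path of
  $X$ up to $\zeta$. The density~\eqref{eq:girsanov} equals
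  \[
    e^{-\int_0^\zeta U(s,X_s)ds}\,e^{F(t,r_t\Theta_t)+h(\Theta_t)},
    \qquad h(\theta):=-\int_\zeta^tU(s,r_s\theta)ds,
  \]
  and $h$ is $\mathcal R_t$-measurable. By Bayes' formula, the law of
  $\Theta_t$ given $\mathcal R_t$ under $\P_f$ is $\pi^h_{t,r_t}$. On
  $\{t<\tau\}$ one has $h\in\mathcal H_f$, so that
  \begin{equation}
    \label{eq:sandwich}
    f^-(t,r_t)\leq\hat f_t\leq f^+(t,r_t)
    \quad\text{almost surely on }\{t<\tau\}.
  \end{equation}
  Lemma~\ref{lem:coupling} gives the first two assertions.
  Under~\eqref{eq:avg}, they yield $X\preceq Z^{f^+}\preceq Y$.
\end{proof}

\begin{remark}
  If $\mathcal C_f=\R$, then $f^\pm$ are the extremes of $f_\rad$ and
  nothing is gained. For the dragged trap~\eqref{eq:trap} with $\mu>0$,
  one has $\mathcal C_f=[0,\infty)$ and $f^-=-r+\mu\tanh(\mu r)$,
  whereas $\min_\theta f_\rad=-r-\mu$.
\end{remark}

\subsection{Comparison Theorem in dimension $d\geq2$}

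In higher dimension the direction diffuses at all times, and no sign
condition is needed. Choose constants $M\geq0$, $c\geq0$ and $\kappa>0$
such that, for all $t\geq0$, $0\leq r\leq K$ and
$\theta,\theta'\in\Sp$, with $z:=\|\theta-\theta'\|$,
\begin{align}
  |U(t,r\theta)-U(t,r\theta')|&\leq Mz,\label{eq:M}\\
  -2r\big(v(t,r\theta)-v(t,r\theta')\big)\cdot(\theta-\theta')
  &\leq\big(d-1-\kappa+c(4-z^2)\big)z^2.\label{eq:kappa}
\end{align}
Define
\begin{equation}
  \label{eq:L}
  L:=\frac{2K^2Me^{2c}}{\kappa},\qquad
  \mathcal H_f:=\big\{h:\ |h(\theta)-h(\theta')|\leq L\|\theta-\theta'\|
  \ \ \forall\theta,\theta'\big\}.
\end{equation}
If, in the ball, $f$ is the sum of a gradient and a linear map, then
$v$ is linear and antisymmetric, and the left side of~\eqref{eq:kappa}
vanishes. One can then take
\begin{equation}
  \label{eq:Lgrad}
  c=0,\qquad\kappa=d-1,\qquad L=\frac{2K^2M}{d-1}.
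\end{equation}

Suitable constants exist for \emph{every} smooth drift. Indeed,
$M=K\sup\|\nabla U\|$ satisfies~\eqref{eq:M}, and terms of $U$ that
depend only on $(t,\|x\|)$ may be discarded first. Next, let $\omega$
be a Lipschitz constant of $v$ in $x$ on the ball, and let
$n:=(\theta-\theta')/z$. Since $v$ is tangential, $v(t,0)=0$ and
$\theta\cdot n=z/2$, one has
$|v(t,r\theta)\cdot n|\leq\frac12\omega r\sqrt{4-z^2}$, and likewise at
$\theta'$. The left side of~\eqref{eq:kappa} is therefore at most
\begin{align*}
  2\omega K^2z\min\big(z,\sqrt{4-z^2}\big)
  &\leq\sqrt2\,\omega K^2z^2\sqrt{4-z^2}\\
  &\leq\Big(\frac{d-1}2+\frac{\omega^2K^4}{d-1}(4-z^2)\Big)z^2.
\end{align*}
So $\kappa=(d-1)/2$ and $c=\omega^2K^4/(d-1)$ are always admissible.

\begin{theorem}[Comparison Theorem in dimension $d\geq2$]
  \label{thm:dimd}
  Let $d\geq2$, let $f,g$ be smooth, and define $f^\pm$ and $g^\pm$
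  by~\eqref{eq:fpm} and~\eqref{eq:L}, each drift with its own
  constants.
  \begin{enumerate}[(i)]
  \item One has $X\preceq Z^a$ if $f^+\leq a$, and $Z^a\preceq X$ if
    $a\leq f^-$.
  \item If $f^+\leq g^-$, then $X$ and $Y$ can be coupled so that,
    almost surely, $\|X_t\|\leq\|Y_t\|$ until $\|Y\|$ reaches $K$.
    Consequently, \eqref{eq:comp} holds.
  \item Whenever $f_\rad(t,r,\cdot)$ is not constant,
    \[
      \min_\theta f_\rad(t,r,\theta)<f^-(t,r)\leq f^+(t,r)
      <\max_\theta f_\rad(t,r,\theta).
    \]
  \end{enumerate}
\end{theorem}

In the weight $e^{F+h}$, the function $h$ carries everything that the
observer remembers of the past. We need to bound it uniformly over all
radial histories, and this is the purpose of the next Lemma. We denote
by $\nabla_\Sp$ and $\Delta_\Sp$ the gradient and the Laplacian on
$\Sp$, and by $\Pi_\theta$ the orthogonal projection onto
$\theta^\perp$.

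\begin{lemma}
  \label{lem:lip}
  Let $r:[t_0,t_1]\to(0,K]$ be continuous, and let $h$ be a classical
  solution on $[t_0,t_1]\times\Sp$ of
  \begin{equation}
    \label{eq:hjb}
    2r_s^2\,\partial_sh=\Delta_\Sp h+\|\nabla_\Sp h\|^2
    -2r_s\,v(s,r_s\theta)\cdot\nabla_\Sp h-2r_s^2\,U(s,r_s\theta),
  \end{equation}
  with $h(t_0,\cdot)=0$. Then $h(t_1,\cdot)\in\mathcal H_f$.
\end{lemma}

\begin{proof}
  Let $L'>L$ and $\phi(z):=L'\int_0^ze^{-cu^2/2}du$, so that
  $\phi(z)\leq L'z$ and $\phi''=-cz\phi'$. It suffices to show that
  \[
    \Xi(s,\theta,\theta'):=h(s,\theta)-h(s,\theta')
    -\phi(\|\theta-\theta'\|)\leq0.
  \]
  Otherwise $\Xi$ has a positive maximum, at a point
  $(s,\theta,\theta')$ with $s>t_0$ and $z:=\|\theta-\theta'\|>0$. At
  that point $\partial_s\Xi\geq0$. With $n:=(\theta-\theta')/z$, the
  first-order conditions read
  \begin{equation}
    \label{eq:first}
    \nabla_\Sp h(s,\theta)=\phi'(z)\Pi_\theta n,\qquad
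    \nabla_\Sp h(s,\theta')=\phi'(z)\Pi_{\theta'}n.
  \end{equation}
  Since $\theta\cdot n=-\theta'\cdot n=z/2$, these two vectors have the
  same norm.

  Let $S$ be the reflection across $n^\perp$. It is an isometry of
  $\Sp$ that sends $\theta$ to $\theta'$, and
  $\|\xi-S\xi\|=2\xi\cdot n$ for $\xi$ near $\theta$. Hence
  $\xi\mapsto h(s,\xi)-h(s,S\xi)-\phi(2\xi\cdot n)$ has a local maximum
  at $\theta$. Using $\Delta_\Sp(\xi\cdot n)=-(d-1)\xi\cdot n$ and
  $\|\nabla_\Sp(\xi\cdot n)\|^2=1-(\xi\cdot n)^2$, we get
  \begin{align*}
    \Delta_\Sp h(s,\theta)-\Delta_\Sp h(s,\theta')
    &\leq(4-z^2)\phi''(z)-(d-1)z\phi'(z)\\
    &=-\big(d-1+c(4-z^2)\big)z\phi'(z).
  \end{align*}

  Now subtract~\eqref{eq:hjb} at $\theta'$ from~\eqref{eq:hjb} at
  $\theta$. The quadratic terms cancel. Since $v$ is tangential,
  \eqref{eq:first} and~\eqref{eq:kappa} show that the terms in $v$
  contribute at most $(d-1-\kappa+c(4-z^2))z\phi'(z)$. By~\eqref{eq:M},
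  the terms in $U$ contribute at most $2K^2Mz$. As $z\leq2$, we obtain
  \[
    0\leq2r_s^2\,\partial_s\Xi\leq z\big(2K^2M-\kappa\phi'(z)\big)
    \leq z\big(2K^2M-\kappa L'e^{-2c}\big)<0,
  \]
  a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimd}]
  For (i) and (ii), it suffices to establish~\eqref{eq:sandwich}, after
  which one concludes as in Theorem~\ref{thm:dim1}. Fix $t>0$.

  \emph{Step 1: moving away from the origin.} For $0<\epsilon<t$, let
  $\mathbf Q^\epsilon$ be the law of the solution with drift
  $v(s,x)\ind{s>\epsilon}$. On paths up to time $t$, define the finite
  measure
  \[
    d\P^\epsilon:=\exp\Big(F(t,X_t)-\int_\epsilon^tW(s,X_s)ds\Big)
    d\mathbf Q^\epsilon.
  \]
  The relative entropy of $\mathbf Q^\epsilon$ with respect to $\P_v$
  is at most $\epsilon\|v\|_\infty^2/2$, and $F,W$ are bounded.
  By~\eqref{eq:girsanov}, $\P^\epsilon\to\P_f$ in total variation as
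  $\epsilon\to0$.

  \emph{Step 2: the direction given the norm.} Work under
  $\mathbf Q^\epsilon$. As $d\geq2$, one has $r_s>0$ for all $s>0$. Let
  $\beta''$ be an auxiliary independent real Brownian motion. By
  L\'evy's characterization,
  \[
    \beta:=\int\Theta\cdot dB\quad\text{and}\quad
    \tilde B:=\int\Pi_\Theta\,dB+\int\Theta\,d\beta''
  \]
  are independent Brownian motions. Since $v$ is tangential, It\^o's
  formula gives, for $s\geq\epsilon$,
  \begin{align*}
    dr_s&=d\beta_s+\frac{d-1}{2r_s}ds,\\
    d\Theta_s&=\frac1{r_s}\Pi_{\Theta_s}d\tilde B_s
    -\frac{d-1}{2r_s^2}\Theta_sds+\frac1{r_s}v(s,r_s\Theta_s)ds.
  \end{align*}
  The coefficients are locally Lipschitz, so the solutions are strong.
  In particular, $r$ is a function of $(r_s)_{s\leq\epsilon}$ and of
  the increments of $\beta$ after $\epsilon$. Up to time $\epsilon$,
  $X$ is a Brownian motion, so $\Theta_\epsilon$ is uniform and
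  independent of $(r_s)_{s\leq\epsilon}$. It follows that $r$,
  $\Theta_\epsilon$ and the increments of $\tilde B$ after $\epsilon$
  are independent. Given $r$, the process $\Theta$ is thus a diffusion
  on $\Sp$, uniform at time $\epsilon$, with generator
  \[
    \frac1{2r_s^2}\Delta_\Sp+\frac1{r_s}v(s,r_s\theta)\cdot\nabla_\Sp.
  \]

  \emph{Step 3: the filtering equation.} By the Feynman--Kac formula,
  for every continuous $\psi$,
  \[
    \E_{\mathbf Q^\epsilon}\Big[\psi(\Theta_t)
    e^{-\int_\epsilon^tW(s,X_s)ds}\,\Big|\,\mathcal R_t\Big]
    =\int\psi(\theta)w(t,\theta)d\theta,
  \]
  where $w$ solves the forward equation with $w(\epsilon,\cdot)=1$. The
  spherical divergence of the tangential field
  $\theta\mapsto v(s,r\theta)$ is $r\dv v(s,r\theta)$, and
  $W+\dv v=U$. The forward equation is therefore
  \[
    \partial_sw=\frac1{2r_s^2}\Delta_\Sp w
    -\frac1{r_s}v(s,r_s\theta)\cdot\nabla_\Sp w-U(s,r_s\theta)w.
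  \]
  Almost every path $r$ is positive and H\"older continuous on
  $[\epsilon,t]$, and $v,U$ are $C^1$. The equation is thus uniformly
  parabolic with H\"older coefficients, and $w$ is a positive classical
  solution. Its logarithm solves~\eqref{eq:hjb}. By
  Lemma~\ref{lem:lip}, $h:=\log w(t,\cdot)$ belongs to $\mathcal H_f$
  on $\{t<\tau\}$.

  \emph{Step 4: conclusion.} By Bayes' formula, the law of $\Theta_t$
  given $\mathcal R_t$ under $\P^\epsilon$ is $\pi^h_{t,r_t}$. For
  every $A\in\mathcal R_t$ contained in $\{t<\tau\}$, we deduce
  \[
    \int_Af^-(t,r_t)\,d\P^\epsilon\leq
    \int_Af_\rad(t,r_t,\Theta_t)\,d\P^\epsilon\leq
    \int_Af^+(t,r_t)\,d\P^\epsilon.
  \]
  Letting $\epsilon\to0$ proves~\eqref{eq:sandwich}.

  For (iii), note that every $\pi^h_{t,r}$ with $h\in\mathcal H_f$ has
  density at least $p_0:=e^{-2K\|f\|_\infty-2L}$. Hence
  \[
    \max_\theta f_\rad-f^+\geq
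    p_0\Big(\max_\theta f_\rad-\int f_\rad\,d\theta\Big),
  \]
  which is positive unless $f_\rad$ is constant on the sphere. The
  argument for $f^-$ is symmetric.
\end{proof}

In practice, one need not solve the optimization
problems~\eqref{eq:fpm}. Let
$\bar f(t,r):=\int f_\rad(t,r,\theta)d\theta$. By the divergence
theorem, $\bar f(t,r)$ is $r/d$ times the mean of $\dv f(t,\cdot)$ over
the ball of radius $r$.

\begin{corollary}
  \label{cor:mean}
  Let $d\geq2$ and let $f$ be smooth. If
  $\|\nabla_\Sp f_\rad(t,r,\theta)\|\leq G(r)$ for all $t$, $\theta$
  and $r\leq K$, with $G$ continuous, then
  \begin{equation}
    \label{eq:mean}
    |f^\pm(t,r)-\bar f(t,r)|\leq
    e_f(r):=\frac{G(r)}{d-1}\Big(L+\int_0^rG(u)du\Big).
  \end{equation}
  In particular, $X\preceq Y$ whenever $g$ is smooth and
  $\bar f+e_f\leq\bar g-e_g$.
\end{corollary}

\begin{proof}
  Let $p$ be the density of $\pi^h_{t,r}$, with $h\in\mathcal H_f$.
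  Almost everywhere,
  $\|\nabla_\Sp\log p\|\leq\Lambda:=L+\int_0^rG$. The logarithmic
  Sobolev inequality on the sphere, which includes the
  circle~\cite[Section~5.7]{bgl}, gives
  \[
    \int p\log p\,d\theta\leq
    \frac1{2(d-1)}\int\|\nabla_\Sp\log p\|^2p\,d\theta
    \leq\frac{\Lambda^2}{2(d-1)}.
  \]
  By Herbst's argument~\cite[Section~5.4]{bgl}, it also gives
  $\log\int e^{s\psi}d\theta\leq s^2G(r)^2/(2(d-1))$ for
  $\psi=\pm(f_\rad-\bar f)$ and $s>0$. The entropy inequality then
  yields
  \[
    s\int\psi\,p\,d\theta\leq\frac{\Lambda^2+s^2G(r)^2}{2(d-1)},
  \]
  and optimizing over $s$ proves~\eqref{eq:mean}.
\end{proof}

\begin{remark}
  \label{rem:ou}
  Inside the ball, the Ornstein--Uhlenbeck process with pull strength
  $\lambda$ is $Z^a$ with $a=-\lambda r$. It can therefore serve as $Y$
  as soon as $\bar f+e_f\leq-\lambda r$.
\end{remark}

\begin{remark}
  If $U$ depends only on $(t,\|x\|)$, then one can take $L=0$, so that
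  $f^+=f^-$. Theorem~\ref{thm:dimd}(i) then identifies the law of the
  stopped norm. For a constant drift this is the result of Rogers and
  Pitman~\cite{rp}.
\end{remark}

\section{Tightness of the averaged dominance assumption}
\label{sec:tight}

\subsection{The constant cannot be reduced}
\label{sec:sharp}

We test Theorem~\ref{thm:dimd} on the dragged trap, whose behavior is
known, at radii of order $\sqrt d$.

\begin{proposition}
  \label{prop:sharp}
  Fix $b>0$, and then $m>0$ small enough. Consider the
  drift~\eqref{eq:trap} with
  \[
    \mu^2=m(d-1),\qquad K^2=k(d-1),\qquad k=\tfrac12+bm,
  \]
  and let $d\to\infty$.
  \begin{enumerate}[(i)]
  \item If $b<1$, then $\P(\sup_{t\leq T}\|X_t\|\leq K)\to0$ for some
    fixed $T$.
  \item If $b>1$, the lower bound of Theorem~\ref{thm:dimd} on this
    probability tends to $1$ for $T=e^{\eta d}$, with some $\eta>0$. By
    contrast, every $Y$ satisfying~\eqref{eq:sym} leaves the ball in a
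    mean time bounded independently of $d$.
  \end{enumerate}
  Moreover, for every $\gamma\in[0,1)$, Theorem~\ref{thm:dimd}(i)
  becomes false if $L$ in~\eqref{eq:Lgrad} is replaced by $\gamma L$.
  Even the resulting inequality between containment probabilities
  fails, for some $b$, $m$ and all large $d$.
\end{proposition}

We use two standard Lyapunov estimates.

\begin{lemma}
  \label{lem:lyap}
  Let $d\to\infty$ with $K^2/d\to k>0$, and let $\alpha_1,\alpha_2>0$
  be fixed.
  \begin{enumerate}[(i)]
  \item If $d+2ra\leq\alpha_1d-\alpha_2r^2$ for $r\leq K$, and
    $\alpha_1<\alpha_2k$, then for some $\eta>0$ the probability that
    $\|Z^a\|$ reaches $K$ by time $e^{\eta d}$ tends to $0$.
  \item If $d+2x\cdot g\geq\alpha_1d$ in the ball, then the mean
    hitting time of $K$ by $\|Y\|$ is at most $K^2/(\alpha_1d)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (i), choose $s\in(0,\alpha_2/2)$ with
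  $k':=\alpha_1/(\alpha_2-2s)<k$. Inside the ball, the drift of
  $e^{s\|Z^a\|^2}$ is
  $se^{sr^2}(d+2ra+2sr^2)\leq s\alpha_1d\,e^{sk'd}$. By optional
  stopping, the probability of reaching $K$ by time $T$ is at most
  $e^{-sK^2}(1+s\alpha_1d\,Te^{sk'd})$. Any $\eta<s(k-k')$ will do. For
  (ii), apply optional stopping to $\|Y\|^2$, whose drift is
  $d+2Y\cdot g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  The vector $X_T$ is Gaussian, with mean $\mu(1-e^{-T})e_1$ and
  covariance $\frac12(1-e^{-2T})\mathrm{Id}$. So, in probability,
  \[
    \frac{\|X_T\|^2}{d-1}\to\tfrac12(1-e^{-2T})+m(1-e^{-T})^2.
  \]
  If $b<1$, the limit exceeds $k$ for large $T$, which proves (i).

  In this example $v=0$ and $U=\frac12(\|x\|^2+\mu^2-d)-\mu x_1$. We
  can take $M=\mu K$, $L=2\mu K^3/(d-1)$ and $G=\mu$. For
  $\gamma\in[0,1]$, let $a_\gamma$ be the function $f^+$ computed with
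  $\gamma L$ in place of $L$. The proof of~\eqref{eq:mean} gives
  $a_\gamma(r)\leq-r+m(r+2\gamma kK)$. Hence, for $r\leq K$,
  \[
    d+2ra_\gamma(r)\leq(1+4\gamma mk^2)d-2(1-m)r^2.
  \]
  Since
  \[
    2(1-m)k-(1+4\gamma mk^2)=(2b-1-\gamma)m+O(m^2),
  \]
  Lemma~\ref{lem:lyap}(i) applies to $a_\gamma$ when $b>(1+\gamma)/2$
  and $m$ is small. With $\gamma=1$, this is the first claim of (ii).
  With $\gamma<1$, take $b$ strictly between $(1+\gamma)/2$ and $1$. At
  the time $T$ given by (i), the containment probability of
  $Z^{a_\gamma}$ then tends to $1$, while that of $X$ tends to $0$.
  This proves the last assertion.

  Finally, \eqref{eq:sym} implies $d+2x\cdot g\geq d+2r(\mu-r)$, where
  $r=\|x\|$. The right side is concave in $r$. It equals $d$ at $r=0$,
  and at $r=K$ it is at least $2(d-1)(\sqrt{mk}-bm)$. As
  $\sqrt{mk}>bm$ for small $m$, Lemma~\ref{lem:lyap}(ii) completes the
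  proof.
\end{proof}

\subsection{A converse in small balls}

The weight $e^F$ also appears in a necessary condition
for~\eqref{eq:comp}. Near an equilibrium, that condition matches the
sufficient one, except in the case of equal traces.

\begin{proposition}
  \label{prop:local}
  Let $d\geq2$, let $f,g$ be autonomous and $C^3$, and let $F_f,F_g$ be
  the associated functions $F$.
  \begin{enumerate}[(i)]
  \item If~\eqref{eq:comp} holds, then
    $\int e^{F_f(R\theta)}d\theta\leq\int e^{F_g(R\theta)}d\theta$ for
    all $R\in(0,K]$.
  \item Suppose that $f(0)=g(0)=0$. If $\dv f(0)<\dv g(0)$, then
    $X\preceq Y$ for all small enough $K$. If~\eqref{eq:comp} holds for
    some $K>0$, then $\dv f(0)\leq\dv g(0)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Let $\tau_R$ be the hitting time of $R$ by the norm, and let
  $D^v$ be the density of $\P_v$ with respect to $\P_0$ on $[0,T]$.
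  Applying~\eqref{eq:girsanov} at time $\tau_R\wedge T$, we get, as
  $T\to0$,
  \[
    \P_f(\tau_R\leq T)=e^{O(T)}
    \E_0\big[D^ve^{F_f(X_{\tau_R})}\ind{\tau_R\leq T}\big].
  \]
  Since $v$ is tangential, the norm is a Bessel process under each of
  $\P_0$, $\P_v$ and $\P_{2v}$. Thus
  $\E_0[D^v\mid\mathcal R_T]=\E_0[D^{2v}\mid\mathcal R_T]=1$. As
  $(D^v)^2\leq e^{T\|v\|_\infty^2}D^{2v}$, it follows that
  \[
    \E_0\big[(D^v-1)^2\mid\mathcal R_T\big]\leq e^{T\|v\|_\infty^2}-1.
  \]
  The event $\{\tau_R\leq T\}$ belongs to $\mathcal R_T$. Under $\P_0$,
  the point $X_{\tau_R}$ is uniform on the sphere of radius $R$ and
  independent of $\tau_R$. Therefore
  \[
    \lim_{T\to0}\frac{\P_f(\tau_R\leq T)}{\P_0(\tau_R\leq T)}
    =\int e^{F_f(R\theta)}d\theta.
  \]
  The same holds for $g$, and~\eqref{eq:comp} says that
  $\P_f(\tau_R\leq T)\leq\P_g(\tau_R\leq T)$.

  (ii) As $K\to0$, one can take $G(r)=O(r)$ and $L=O(K^3)$, and one has
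  $\bar f(r)=r\dv f(0)/d+O(r^2)$. By~\eqref{eq:mean},
  $f^\pm(r)/r=\dv f(0)/d+O(K)$ uniformly on $(0,K]$, and likewise for
  $g$. The first claim follows from Theorem~\ref{thm:dimd}. The second
  follows from (i), because
  $\int e^{F_f(R\theta)}d\theta=1+R^2\dv f(0)/(2d)+O(R^3)$.
\end{proof}

\section{Link with contraction theory}
\label{sec:contraction}

A drift has contraction rate $\lambda$, in the identity metric, when
the eigenvalues of its symmetrized Jacobian are at most
$-\lambda$~\cite{ls}. Through~\eqref{eq:sym}, this leads to a
comparison with an Ornstein--Uhlenbeck process of pull strength
$\lambda$. Theorem~\ref{thm:dimd} allows one to use the \emph{mean}
eigenvalue instead of the largest one, at the price of a correction.

Let $x_t$ solve $\dot x_t=f(t,x_t)$ with $x_0=0$. The deviation
$X_t-x_t$ has drift $\tilde f(t,y):=f(t,x_t+y)-f(t,x_t)$.

\begin{corollary}
  \label{cor:contraction}
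  Let $d\geq2$ and let $\tilde f$ be smooth, with constant $L$. Assume
  that, at all times, the mean of $\dv\tilde f$ over each centered ball
  of radius at most $K$ is at most $-d\bar\lambda$. Assume also that,
  for $\|y\|\leq K$,
  \[
    \Big\|\frac{\partial\tilde f}{\partial y}
    +\lambda_0\mathrm{Id}-\Omega(t)\Big\|\leq\delta
  \]
  in operator norm, for some $\lambda_0\geq0$ and antisymmetric
  matrices $\Omega(t)$. Then $X-x\preceq Y$, where $Y$ is the
  Ornstein--Uhlenbeck process with pull strength
  \[
    \lambda_*:=\bar\lambda-\frac{2\delta(\delta K^2+L)}{d-1}.
  \]
\end{corollary}

\begin{proof}
  Write $\tilde f=-\lambda_0y+\Omega y+u$, where $u(t,\cdot)$ is
  $\delta$-Lipschitz and vanishes at $0$. Then
  $\tilde f_\rad=-\lambda_0r+u(t,r\theta)\cdot\theta$, so
  $G(r)=2\delta r$ is admissible. By~\eqref{eq:mean},
  $\tilde f^+\leq-\lambda_*r$, and Remark~\ref{rem:ou} applies.
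\end{proof}

Suppose for instance that $f=-\lambda_0x+\nabla\Psi(x)$ with
$\nabla\Psi(0)=0$, and that $\|\nabla^2\Psi\|\leq\delta$ and
$\|\nabla\Delta\Psi\|\leq2\delta'K$ in the ball. Up to radial terms,
\[
  U=-\lambda_0\,x\cdot\nabla\Psi+\tfrac12\|\nabla\Psi\|^2
  +\tfrac12\Delta\Psi,
\]
so one can take $M=(2\lambda_0\delta+\delta^2+\delta')K^2$. With
$K^2=k(d-1)$, this gives
\begin{equation}
  \label{eq:lambda}
  \lambda_*=\bar\lambda-2k\delta^2
  -4k^2\delta(2\lambda_0\delta+\delta^2+\delta').
\end{equation}
The correction is of second order in $(\delta,\delta')$, and it tends
to zero with $k$.

As a nonlinear example, take a ring of $d\geq3$ coupled units:
\[
  \lambda_0=1,\qquad
  \Psi(x)=\frac\delta2\sum_{i\in\mathbb Z/d\mathbb Z}\sin x_i\sin x_{i+1}.
\]
The absolute row sums of $\nabla^2\Psi$ are at most $\delta$, and
$\delta$ is an eigenvalue of $\nabla^2\Psi(0)$. The contraction rate is
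thus exactly $1-\delta$. Since $\Delta\Psi=-2\Psi$ and $\Psi$ has mean
zero on spheres, we can take $\bar\lambda=1$ and $\delta'=\delta$.
Then~\eqref{eq:lambda} reads
\[
  \lambda_*=1-\delta^2\big(2k+4k^2(3+\delta)\big).
\]
On the other hand, in the direction $(1,\dots,1)/\sqrt d$, and with
$s:=2r/\sqrt d$,
\[
  f_\rad=-r+\delta r\,\frac{\sin s}s\geq-\Big(1-\frac\delta2\Big)r
  \qquad\text{for }r^2\leq\frac{3d}4.
\]
Take $\delta=1/20$ and $k=0.51$. Then $2k\lambda_*>1.009$, while
$2k(1-\delta/2)<0.995$. By Corollary~\ref{cor:contraction} and
Lemma~\ref{lem:lyap}(i), the ring stays in the ball for a time
exponential in $d$, with probability tending to one. By
Lemma~\ref{lem:lyap}(ii), every process $Y$ allowed by~\eqref{eq:sym}
leaves the same ball in bounded mean time. So does the
Ornstein--Uhlenbeck process with pull strength $1-\delta$. Hence no
bound that sees the drift only through its contraction rate in the
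identity metric can give this conclusion.

\section{Conclusion}
\label{sec:conclusion}

For smooth systems with additive isotropic noise, started at the
center, the pathwise comparison of norms survives when the extremes of
the radial drift are replaced by weighted spherical averages. In
dimension $d\geq2$ the averages are strictly better on every sphere
where the radial drift is not constant, and for gradient drifts the
constant that defines them is asymptotically optimal in high dimension.

Three limitations remain. The averaged assumption is sufficient, and we
have proved a converse only in the sense of
Section~\ref{sec:tight}. The explicit correction~\eqref{eq:lambda} is
useful for radii up to order $\sqrt d$, but not in the small-noise
limit at fixed dimension. Finally, the proof relies on the independence
of the radial and angular noises. It would be interesting to know
whether the bound on the filter extends to state-dependent noise, or to
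the distance between two noisy trajectories considered in~\cite{pms}.

\end{document}
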